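\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Euclidean Distortion of Social Choice Rules for $\ell_p$ Costs:\\ An Optimal Lottery for $p\ge 2$, and\\ Deterministic Rules Below 3 for $1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study social choice rules that see only rankings, when the agents and alternatives are unknown points of a Euclidean space of unrestricted dimension and the social cost is the $\ell_p$ norm of the agents' distances to the winner. The case $p=2$ is the quadratic-loss model of spatial voting. For every $p\ge 2$ we determine the optimal worst-case distortion of randomized rules exactly. It equals $((1+3^p)/2)^{1/p}$, and Randomized Dictatorship attains it for all these $p$ at once. For every $1<p<\infty$ we show that some deterministic rule has distortion at most $3-\epsilon$. The constant $\epsilon>0$, which we do not estimate, depends only on $p$. We also show that neither guarantee can be achieved in general metric spaces, and that neither extends to $p=1$. In particular, the conjecture that randomized rules achieve distortion 2 for the sum of costs fails already for three alternatives in the Euclidean plane.
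\end{abstract}

\section{Introduction}\label{sec:intro}
A social choice rule turns the rankings of many agents into one decision. Rankings do not say how much an agent cares, so a rule can miss the alternative that is best for the group. The metric distortion framework \citep{abp15} measures this loss. Agents and alternatives are points in a hidden metric space, and an agent's cost for an alternative is her distance to it. The distortion of a rule is the worst-case ratio between the social cost of its choice and that of the best alternative.

\citet{gkm17} brought fairness into this framework by asking for rules that approximate many objectives simultaneously, among them all $\ell_p$ norms of the vector of costs. These run from the utilitarian objective at $p=1$ to the egalitarian one at $p=\infty$. They proved that Copeland is within a factor 5 for all of them, and gave a bound of 3 for Randomized Dictatorship. For the sum of costs they conjectured that the best possible distortion is 3 for deterministic rules and 2 for randomized rules. The first conjecture is true, and the bound of 3 holds for all $\ell_p$ norms \citep{ghs20}. The second is false \citep{cr22,ps21}, and the optimal randomized distortion is still unknown.

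All of these guarantees are for arbitrary metrics. The spatial theory of voting that motivates them is more specific. It places agents and alternatives in a Euclidean space, and its standard loss function is the squared distance \citep{eh84}. Does Euclidean geometry help a rule that sees only rankings, if nothing is known about the dimension? For deterministic rules and $p\in\{1,\infty\}$ it does not, since two alternatives on a line already force distortion 3. We show that it helps for every $p$ in between. For randomized rules and $p\ge2$, it allows the problem to be solved exactly.

\paragraph{Warm-up example}
Suppose that each of $N$ agents has a favorite alternative of her own, and that all of them rank a compromise $z$ second. In a general metric, every agent can be at distance 1 from $z$ and from her own favorite, and at distance 3 from the other favorites. Randomized Dictatorship picks somebody's favorite, so its distortion tends to 3 in every $\ell_p$ norm.

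These distances cannot be Euclidean if $N\ge3$. For agent $v$ to be at distance 3 from the favorite of agent $w$, the two agents must lie exactly opposite each other as seen from $z$, and three points cannot be pairwise opposite. We can instead put $z$ at the origin, agent $i$ at the basis vector $e_i$, and her favorite at $2e_i$. The ratio then tends to $\sqrt5$, for every $p$. We will see that for $p=2$ no Euclidean instance is worse for Randomized Dictatorship, and that no rule has a better guarantee.

\subsection{Our contributions}
Throughout, the number of agents, the number of alternatives and the dimension are unrestricted. Let
\[
\kappa_p=\Big(\frac{1+3^p}{2}\Big)^{1/p},\qquad\text{so that}\qquad \kappa_1=2,\quad \kappa_2=\sqrt5,\quad \kappa_\infty=3 .
\]

\paragraph{Lower bounds on distortion}
We begin with three short constructions, which set the targets for the rest of the paper.

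\begin{result}[Theorems \ref{thm:lb-euclid} and \ref{thm:lb-plane}]
In the Euclidean plane, every randomized rule has worst-case $\ell_p$-distortion at least $\kappa_p$, for all $1\le p\le\infty$. For $p=1$ it is strictly greater than $\kappa_1=2$.
\end{result}

\begin{result}[Theorem \ref{thm:lb-general}]
In general metrics and for $1\le p<\infty$, the optimal $\ell_p$-distortion is at least 3 for deterministic rules and strictly greater than $\kappa_p$ for randomized rules.
\end{result}

\paragraph{Fair objectives in Euclidean space}
Our two main results show that both barriers of Result 2 disappear in Euclidean space.

\begin{result}[Theorem \ref{thm:det}]
For all $1<p_0\le p_1<\infty$, there are an $\epsilon>0$ and a deterministic rule whose Euclidean $\ell_p$-distortion is at most $3-\epsilon$ simultaneously for all $p\in[p_0,p_1]$.
\end{result}

If no alternative were this good, the electorate would have to split into two opposed camps of nearly equal weight. The same would be true after any slight reweighting of the agents, and we show that this is impossible. The proof establishes existence only, and the $\epsilon$ it gives is very small.

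\begin{result}[Theorem \ref{thm:rd}]
For every $p\ge2$, Randomized Dictatorship has Euclidean $\ell_p$-distortion at most $\kappa_p$. It is therefore optimal among all randomized rules.
\end{result}

Randomized Dictatorship is strategyproof and reads only one agent's first choice. In this setting, then, neither full rankings nor manipulable rules can improve the worst-case guarantee. The range of $p$ is the largest possible for this rule, because the warm-up example gives $\sqrt5>\kappa_p$ when $p<2$.

\paragraph{Open problems}
We do not determine the optimal Euclidean distortion of deterministic rules, which for $p=2$ lies in $[1+\sqrt2,3)$. Nor do we determine the randomized optimum for $1\le p<2$.

\subsection{Related Literature}
The deterministic lower bound of 3 is due to \citet{abp15}. \citet{ghs20} matched it, and \citet{kk22} gave a short proof through the Plurality Veto rule. Their matching lemma is the starting point of our Theorem \ref{thm:det}. For the sum of costs, Randomized Dictatorship has distortion 3, and the randomized optimum on a line is 2 \citep{ap17,ffg16}. In general metrics the randomized optimum is at least $2.1126$ \citep{cr22}. \citet{crww24} first brought the upper bound below 3, and a series of improvements \citep{frank26,ye26,shah26,cai26} has reached $2.1248$. Like \citet{crww24}, we get below 3 by describing the instances on which a known bound is nearly tight. We do not improve the upper bounds for the sum of costs.

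For other objectives, \citet{ghk18} showed that the fairness ratio of \citet{gkm17} exceeds the distortion by at most 2, and \citet{kkkm26} study randomized rules for percentile costs. \citet{ban24} give upper bounds on the line and lower bounds in the plane for committees, for $p\in\{1,\infty\}$.

Costs of $\ell_p$ type have also been studied in strategyproof facility location, where agents report their positions and the facility can be placed anywhere \citep{fw13,clw26,has26}. The closest earlier result to Theorem \ref{thm:rd} that we know is the factor 2 of \citet{fw13} for a random dictator under the least-squares objective in that model. For $p=2$ our bound is likewise a second-moment calculation, and most of the work is for $p>2$. The constant $\kappa_p$ is the one given by the inequality of \citet{han56} for two functions of norms 1 and 2. Our proof uses a positive semidefinite kernel known from matrix analysis \citep{kwo89}.

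\section{Preliminaries}
\subsection{Social Choice Rules}
There are a set $\V$ of $N$ agents and a finite set $\C$ of alternatives. An \emph{instance} $\sigma$ specifies a strict ranking $\succ_v$ of $\C$ for each agent $v$. We write $c\succeq_v c'$ if $c\succ_v c'$ or $c=c'$, and $t_v$ for the first choice of $v$. A deterministic rule maps each instance to an alternative, and a randomized rule maps it to a distribution over alternatives. \textbf{Randomized Dictatorship} returns $t_v$ for a uniformly random agent $v$.

\subsection{Metric costs}
Costs are given by a metric $d$ on $\V\cup\C$, in which distinct points may be at distance 0. The metric is \emph{consistent} with $\sigma$ if $c\succ_v c'$ implies $d(v,c)\le d(v,c')$. It is \emph{Euclidean} if agents and alternatives can be placed in some $\R^n$ so that $d(v,c)=|v-c|$. In that case we identify them with their positions.

By Lemma 1 of \citet{gkm17}, nonnegative costs $d(v,c)$ extend to a metric whenever
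\[
d(v,c)\le d(v,c')+d(v',c')+d(v',c)\qquad\text{for all } v,v',c,c'.
\]
In particular, every table of costs with values in $\{1,3\}$ does.

\subsection{Distortion}
The $\ell_p$ cost of an alternative $c$ is
\[
\phi_p(c)=\Big(\frac1N\sum_{v\in\V}d(v,c)^p\Big)^{1/p},\qquad \phi_\infty(c)=\max_{v\in\V}d(v,c).
\]
The worst-case \emph{$\ell_p$-distortion} of a rule $f$ is the supremum of
\[
\frac{\E[\phi_p(f(\sigma))]}{\min_{z\in\C}\phi_p(z)}
\]
over all instances $\sigma$ and all consistent metrics, where $0/0=1$. The \emph{Euclidean $\ell_p$-distortion} is the same supremum over consistent Euclidean metrics.

\section{Lower bounds on distortion}\label{sec:lower}
\subsection{Euclidean metrics}
The usual two-alternative instance gives a bound for deterministic rules.

\begin{example}\label{eg:two}
Two agents disagree about two alternatives. Put the chosen alternative at $2$ and the other at $0$. Put the agent who prefers the chosen one at $1$, and the other agent at $-\beta\le0$. The ratio of the $\ell_p$ costs is
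\[
\Big(\frac{1+(2+\beta)^p}{1+\beta^p}\Big)^{1/p}.
\]
It equals $3$ for $p=1$ and $\beta=0$, and also for $p=\infty$ and $\beta=1$. It equals $1+\sqrt2$ for $p=2$ and $\beta=\sqrt2-1$.

For every finite $p$ the ratio exceeds $\kappa_p$ when $\beta$ is slightly less than $1$. Indeed, $1+(2+\beta)^p-\kappa_p^p(1+\beta^p)$ vanishes at $\beta=1$, and its derivative there is $p(3^{p-1}-\kappa_p^p)<0$.
\end{example}

For randomized rules we keep the two agents and hide the optimum among many alternatives.

\begin{theorem}\label{thm:lb-euclid}
For every $1\le p\le\infty$, every randomized rule has Euclidean $\ell_p$-distortion at least $\kappa_p$, even for two agents in the plane.
\end{theorem}
\begin{proof}
Agent $v$ ranks $c_1\succ\dots\succ c_m$, and agent $w$ has the reverse ranking. Some $c_i$ is chosen with probability at most $1/m$. For a small $\tau>0$, let
\[
d(v,c_j)=\begin{cases}1+j\tau,& j\le i,\\ 3-(m+1-j)\tau,& j>i,\end{cases}
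\qquad
d(w,c_j)=\begin{cases}3-j\tau,& j< i,\\ 1+(m+1-j)\tau,& j\ge i.\end{cases}
\]
These costs are consistent with the rankings and have no ties. For each $j$, the two costs have sum at least 2 and differ by at most 2. They can therefore be realized in the plane with $|v-w|=2$.

As $\tau\to0$, the costs of $c_i$ tend to $(1,1)$, and those of every other alternative tend to $(1,3)$ or $(3,1)$. So with probability at least $1-1/m$ the ratio tends to $\kappa_p$. Let $m\to\infty$.
\end{proof}

For the sum of costs this bound cannot be attained.

\begin{theorem}\label{thm:lb-plane}
There is an instance with three alternatives on which every distribution has $\ell_1$-distortion greater than 2 for some consistent placement in the Euclidean plane.
\end{theorem}
\begin{proof}
There are three groups of agents. The first has 49 agents with $c_1\succ c_2\succ c_3$, the second has 2 agents with $c_2\succ c_3\succ c_1$, and the third has 49 agents with $c_3\succ c_2\succ c_1$. Suppose that the distribution $(q_1,q_2,q_3)$ has ratio at most 2 in each of the following consistent placements.

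(i) Put the alternatives at $0,2,2$ on a line, and the groups at $0,1,1$. The total costs are $51,149,149$. Hence $98(1-q_1)\le51$, that is, $q_1\ge47/98$.

(ii) Put the alternatives at $-2,0,2$, and the groups at $-1,0,1$. The total costs are $200,98,200$. Hence $102(1-q_2)\le 98$, that is, $q_2\ge2/51$.

(iii) Put $c_1=(14,0)$, $c_2=(50/7,\,20\sqrt6/7)$ and $c_3=(0,0)$. Put the groups at $(7,0)$, $c_2/2$ and $(0,0)$. Their costs for the three alternatives are $(7,7,7)$, $(11,5,5)$ and $(14,10,0)$, so the total costs are $1051,843,353$. Hence $698q_1+490q_2\le353$.

But (i) and (ii) give $698q_1+490q_2>334.7+19.2>353$.
\end{proof}

\subsection{General metrics}
The next theorem shows that the results of Section \ref{sec:upper} need an assumption on the metric.

\begin{theorem}\label{thm:lb-general}
Let $1\le p<\infty$. In general metrics, every deterministic rule has $\ell_p$-distortion at least 3. There is also an $\epsilon>0$ such that every randomized rule has $\ell_p$-distortion at least $\kappa_p+\epsilon$.
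\end{theorem}
\begin{proof}
For an alternative $z$, let $d_z(v,c)$ be 1 if $c\succeq_v z$, and 3 otherwise. This is a consistent metric in which $\phi_p(z)=1$.

For deterministic rules, let $N$ agents have the $N$ cyclic shifts of one ranking of $N$ alternatives. Let $z$ be the cyclic predecessor of the winner. All agents but one prefer $z$ to the winner, so under $d_z$ the ratio tends to 3 as $N\to\infty$.

For randomized rules, take alternatives $y,c_1,\dots,c_m$. A fraction $\mu>1/2$ of the agents rank $y$ last, and the others rank it first. In each of these two groups, half of the agents rank $c_1\succ\dots\succ c_m$ and half use the reverse order.

First put $y$ at $0$, every $c_j$ at $2$, the majority at $1$ and the minority at $-\beta$. By Example \ref{eg:two} and continuity, we can fix $\beta$ and a rational $\mu>1/2$ so that $R_1=\phi_p(c_j)/\phi_p(y)>\kappa_p$.

Next consider $d_z$, where $z$ is the least likely of $c_1,\dots,c_m$. Every other $c_j$ has cost $\kappa_p$, and $y$ has cost $R_2=(3^p\mu+1-\mu)^{1/p}>\kappa_p$.

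If the rule chooses $y$ with probability $q$, its distortion is therefore at least
\[
\max\{q+(1-q)R_1,\; qR_2+(1-q)\kappa_p\}-\kappa_p/m .
\]
The maximum is continuous in $q$, does not depend on $m$, and exceeds $\kappa_p$ for every $q\in[0,1]$. Taking $m$ large completes the proof.
\end{proof}

\section{Fair objectives in Euclidean space}\label{sec:upper}
\subsection{Deterministic rules with distortion below 3}

\begin{theorem}\label{thm:det}
For all $1<p_0\le p_1<\infty$ there is an $\epsilon>0$ with the following property. Every instance has an alternative $x$ such that
\[
\phi_p(x)\le(3-\epsilon)\,\phi_p(z)
\]
for all $p\in[p_0,p_1]$, all consistent Euclidean metrics and all $z\in\C$.
\end{theorem}

In this subsection, the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p_0$ and $p_1$. Let $0<\epsilon\le1$. An alternative $x$ is \emph{$\epsilon$-bad} if it violates the inequality of the theorem. A triple consisting of $p$, a placement and $z$ for which it does so is a \emph{witness}.

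We will need to reweight the agents. For $0\le\theta\le1/2$, a distribution $\pi$ on $\V$ is \emph{$\theta$-even} if $|N\pi(v)-1|\le\theta$ for all $v$. A \emph{coupling} of $\pi$ is a distribution on pairs $(v,w)$ of agents whose two marginals equal $\pi$. The \emph{deficiency} of $x$ is
\[
\df_\pi(x)=\min_{\gamma}\ \Pr_{(v,w)\sim\gamma}[\,t_w\succ_v x\,],
\]
where $\gamma$ ranges over the couplings of $\pi$. Using the same coupling for two alternatives gives
\begin{equation}\label{eq:lipschitz}
\df_\pi(z)\le\df_\pi(x)+\pi\{v: x\succ_v z\}.
\end{equation}

\begin{lemma}[\citealp{ghs20,kk22}]\label{lem:veto}
For every distribution $\pi$ on $\V$, some alternative $x$ has $\df_\pi(x)=0$.
\end{lemma}
\begin{proof}
We recall the veto argument. Each agent $w$ places mass $\pi(w)$ on $t_w$. The agents $v$ then take turns removing mass $\pi(v)$, always from their least preferred alternative that still has some. Let $\gamma(v,w)$ be the mass placed by $w$ and removed by $v$, and let $x$ be the last alternative to be emptied. If $\gamma(v,w)>0$, then $x\succeq_v t_w$.
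\end{proof}

An alternative of deficiency zero has distortion at most 3. The next lemma describes the geometry when this bound is nearly tight. Almost all agents lie near a sphere around $z$, they come in nearly opposite pairs, and their favorites lie twice as far out. It will matter that the reweighting enters the error only as $\theta^2$. Fix $\eta=10^{-4}$.

\begin{lemma}\label{lem:stable}
Let $\pi$ be $\theta$-even, let $x$ be $\epsilon$-bad, and put $\delta=\epsilon+\theta^2+\df_\pi(x)$. Take a witness for $x$, translated and scaled so that $z=0$ and $|x|=\sqrt8$. Call an agent $v$ \emph{typical} if
\[
\big||v|-1\big|\le\eta,\qquad |t_v-2v|\le\eta,\qquad |v-x|\ge3-\eta .
\]
Then there is a coupling of $\pi$ under which, with probability at least $1-O(\delta)$, both $v$ and $w$ are typical and $|v+w|\le\eta$.
\end{lemma}
\begin{proof}
Since $\phi_p(x)>2\phi_p(z)$, the points $x$ and $z$ differ, so the scaling is possible. Write
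\[
a_v=|v|,\qquad b_v=|v-x|,\qquad g_v=3^pa_v^p-b_v^p .
\]
From $\phi_p(x)\le\phi_p(z)+\sqrt8$ we get $\phi_p(z)\le\sqrt8$, and hence $\E_\pi[a_v^p]=O(1)$. The uniform average of $g_v$ is at most $(3^p-(3-\epsilon)^p)\phi_p(z)^p=O(\epsilon)$. As $|\pi(v)-1/N|\le2\theta\pi(v)$,
\begin{equation}\label{eq:reweight}
\E_\pi[g_v]\le O(\epsilon)+2\theta\,\E_\pi|g_v| .
\end{equation}

\textit{Step 1: the slack of a pair.} Let $\gamma$ attain $\df_\pi(x)$. Call $(v,w)$ \emph{matched} if $x\succeq_v t_w$. Since $|t_w-w|\le|w|$, a matched pair satisfies
\begin{equation}\label{eq:chain}
b_v\le|v-t_w|\le a_v+|t_w|\le a_v+2a_w .
\end{equation}
Define
\[
h(v,w)=3^{p-1}(a_v^p+2a_w^p)-b_v^p=g_v-2\cdot3^{p-1}(a_v^p-a_w^p),
\]
so that $\E_\gamma[h]=\E_\pi[g_v]$.

Consider a matched pair. Let $M=\max(a_v,a_w)$ and $\bar a=(a_v+2a_w)/3$. By \eqref{eq:chain},
\[
h\ge3^p\big(\tfrac13a_v^p+\tfrac23a_w^p-\bar a^p\big).
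\]
Expand $y\mapsto y^p$ to first order around $\bar a$. The linear terms cancel, and both remainders are nonnegative. Since $\bar a\ge M/3$ and $M-\bar a\ge|a_v-a_w|/3$, the remainder at $M$ is $\Omega(M^{p-2}(a_v-a_w)^2)$. We also have $|a_v^p-a_w^p|\le pM^{p-1}|a_v-a_w|$. Hence $h\ge0$ and $(a_v^p-a_w^p)^2=O(hM^p)$.

For an arbitrary pair, $b_v\le a_v+\sqrt8$ and $3^{p-1}\ge3^{p_0-1}>1$. So there is a constant $c_0$ with $h+c_0\ge1+\Omega(a_v^p+a_w^p)$. Put $H=h$ on matched pairs and $H=h+c_0$ on the others. Then every pair satisfies
\[
H\ge0,\qquad |h|=O(H),\qquad |a_v^p-a_w^p|=O\Big(\sqrt{H\,(a_v^p+a_w^p)}\Big).
\]

\textit{Step 2: the total slack is small.} Let
\[
S=\E_\gamma[H]=\E_\pi[g_v]+c_0\,\df_\pi(x),
\]
and note that $S=O(1)$. By Step 1 and the Cauchy--Schwarz inequality, $\E_\pi|g_v|=O(S+\sqrt S)=O(\sqrt S)$. Now \eqref{eq:reweight} gives
\[
S=O\big(\epsilon+\df_\pi(x)+\theta\sqrt S\big),\qquad\text{and so}\qquad S=O(\delta).
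\]
Call a pair \emph{tight} if $H\le\tau$, for a constant $\tau\in(0,1)$ chosen below. Tight pairs are matched. By Markov's inequality, a pair drawn from $\gamma$ is tight with probability at least $1-O(\delta)$.

\textit{Step 3: the shape of a tight pair.} We claim that for every $\eta'>0$, if $\tau$ is small enough, every tight pair satisfies
\begin{equation}\label{eq:shape}
\max\big\{|v+w|,\ |t_w-2w|,\ |b_v-3a_v|\big\}\le\eta'\min(a_v,a_w).
\end{equation}
By \eqref{eq:chain}, $\sqrt8\le a_v+b_v\le2(a_v+a_w)$. So we may scale the pair down until $a_v+a_w=1$, and still have $h\le\tau$. The vectors $v,w,t_w$ span at most three dimensions. The tuples $(p,v,w,t_w,b_v)$ with $p\in[p_0,p_1]$, vectors in $\R^3$, and
\[
|v|+|w|=1,\qquad |t_w-w|\le|w|,\qquad 0\le b_v\le|v-t_w|
\]
form a compact set, on which $h$ is continuous and nonnegative. If $h=0$, then $a_v=a_w=1/2$ and \eqref{eq:chain} holds with equality throughout. In a Euclidean space this forces $t_w=2w$, $v=-w$ and $b_v=3a_v$. The claim follows by compactness.

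\textit{Step 4: the radius.} Let $G$ be the set of agents $w$ that occur both in a tight pair $(v,w)$ and in a tight pair $(w,w')$. Then $\pi(G)\ge1-O(\delta)$. For $w\in G$, applying \eqref{eq:shape} to these two pairs gives
\[
|w+x|=b_v+O(\eta')a_w=(3+O(\eta'))a_w,\qquad |w-x|=(3+O(\eta'))a_w .
\]
The parallelogram law says that $|w+x|^2+|w-x|^2=2a_w^2+16$. Hence $a_w=1+O(\eta')$. Choose $\eta'$ to be a small enough constant. Then every agent in $G$ is typical, and every tight pair with $w\in G$ has $|v+w|\le\eta$. So $\gamma$ is the required coupling.
\end{proof}

Different alternatives have different witnesses, whose placements may be unrelated. To combine them, we turn the geometry into a statement about the rankings alone.

\begin{definition}
Two disjoint sets $A,B\subseteq\V$ are \emph{camps} if every agent in either set strictly prefers the favorite of each member of her own set to the favorite of each member of the other set.
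\end{definition}

\begin{lemma}\label{lem:camps}
There is a constant $c\ge1$, depending only on $p_0$ and $p_1$, such that the following holds. If every alternative is $\epsilon$-bad and $\pi$ is $\theta$-even, then there are camps $A,B$ with
\[
\pi(A),\ \pi(B)\ \ge\ \tfrac12-c\,(\epsilon+\theta^2).
\]
\end{lemma}
\begin{proof}
We first record two facts in the setting of Lemma \ref{lem:stable}. Let $v$ and $w$ be typical. If $x\succeq_v t_w$, then $|v-2w|\ge3-2\eta$, and so
\[
2|v+w|^2=3|v|^2+6|w|^2-|v-2w|^2\le31\eta .
\]
If $t_w\succ_v z$, then $|v-2w|\le1+2\eta$, and so
\[
2|v-w|^2=|v-2w|^2+|v|^2-2|w|^2\le11\eta .
\]
Therefore
\begin{equation}\label{eq:near}
x\succeq_v t_w\ \Rightarrow\ |v+w|\le0.05,\qquad\quad t_w\succ_v z\ \Rightarrow\ |v-w|\le0.05 .
\end{equation}
Let $T(y,r)$ be the set of typical agents within distance $r$ of the point $y$. The coupling of Lemma \ref{lem:stable} shows that, for every $y$,
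\begin{equation}\label{eq:mirror}
\pi(T(-y,0.06))\ge\pi(T(y,0.05))-O(\delta).
\end{equation}

Now put $\delta_0=\epsilon+\theta^2$. We may assume that $\delta_0$ is below a small constant, since otherwise empty camps will do. For an alternative $c'$, let $s(c')$ be the probability that $c'\succeq_v t_w$ when $v$ and $w$ are drawn \emph{independently} from $\pi$. This score does not depend on any placement.

\textit{First witness.} By Lemma \ref{lem:veto}, some $x$ has $\df_\pi(x)=0$. Apply Lemma \ref{lem:stable} to $x$, and let $z$ be the alternative in its witness. Typical agents prefer $z$ to $x$, so \eqref{eq:lipschitz} gives $\df_\pi(z)=O(\delta_0)$.

For a typical agent $v$, the sets $T(v,0.05)$ and $T(-v,0.06)$ are disjoint. By \eqref{eq:mirror}, $\pi(T(v,0.05))\le\frac12+O(\delta_0)$. The second implication in \eqref{eq:near} now gives
\[
s(z)\ge\tfrac12-O(\delta_0).
\]

\textit{Second witness.} The alternative $z$ is also $\epsilon$-bad. Apply Lemma \ref{lem:stable} again, with $z$ in the role of $x$, and work in the new placement. Here $\delta=O(\delta_0)$. By the bound on $s(z)$ and the first implication in \eqref{eq:near}, some typical agent $y$ has $\pi(T(-y,0.05))\ge\frac12-O(\delta_0)$. Let
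\[
A=T(y,0.06),\qquad B=T(-y,0.05).
\]
These sets are disjoint, and by \eqref{eq:mirror} both have weight at least $\frac12-O(\delta_0)$. The favorites of the agents in $A$ are within $0.13$ of $2y$, and those of the agents in $B$ are within $0.13$ of $-2y$. An agent in either set is therefore at distance at most $1.2$ from the favorites of her own set, and at least $2.8$ from those of the other. So $A$ and $B$ are camps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $c$ be as in Lemma \ref{lem:camps}, and put $\theta=1/(20c)$ and $\epsilon=\theta^2$. Thus $c\epsilon=\theta/20\le1/400$. Suppose that every alternative is $\epsilon$-bad.

The uniform distribution is $0$-even. So there are camps $A,B$, each containing at least a fraction $\frac12-\frac{\theta}{20}$ of the agents. In particular, $\alpha=|A|/N$ is within $\theta/20$ of $\frac12$.

Let $\pi(v)$ be proportional to $1+\theta$ for $v\in A$, and to $1$ otherwise. Then $\pi$ is $\theta$-even, $\pi(B)>0.4$, and
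\[
\pi(A)=\alpha+\frac{\theta\alpha(1-\alpha)}{1+\theta\alpha}\ \ge\ \frac12-\frac{\theta}{20}+\frac{\theta}{5}\ >\ \frac12+\frac{\theta}{10}.
\]
Applying Lemma \ref{lem:camps} to $\pi$ gives camps $A',B'$ with $\pi(A'),\pi(B')\ge\frac12-\frac{\theta}{10}$. Comparing weights, we see that $A$ meets both $A'$ and $B'$, and that $B$ meets at least one of them, say $B'$. Choose
\[
v\in A\cap B',\qquad w\in A\cap A',\qquad w'\in B\cap B' .
\]
Since $A,B$ are camps, $t_w\succ_v t_{w'}$. Since $A',B'$ are camps, $t_{w'}\succ_v t_w$. This is a contradiction.
\end{proof}

For a single $p$, the theorem bounds the Euclidean version of the instance-optimal rule of \citet{gkm17}, which picks the alternative with the smallest worst-case ratio. When $p=2$, the squared costs are linear in the Gram matrix of the placement. The linear programs that define their rule then become semidefinite programs.

\subsection{Randomized Dictatorship}

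\begin{theorem}\label{thm:rd}
Let $2\le p<\infty$, and let $X$ be chosen by Randomized Dictatorship. For every instance, every consistent Euclidean metric and every $z\in\C$,
\[
\E\big[\phi_p(X)^p\big]\le\frac{1+3^p}{2}\,\phi_p(z)^p .
\]
Consequently, for every $2\le p\le\infty$, the optimal Euclidean $\ell_p$-distortion of randomized rules is exactly $\kappa_p$, and Randomized Dictatorship attains it.
\end{theorem}

We bound the cost that two agents impose on each other as dictators. Agents on opposite sides of $z$ can exceed the bound, while agents on the same side leave room to spare. To show that the excess cancels on average, we use two kernels on $[0,\infty)$:
\[
k_1(a,b)=\frac{3^p-1-p}{2}\,(ab)^{p/2},\qquad
k_2(a,b)=\frac p2\,(ab)^{p-1}\,\frac{a+b}{a^{p-1}+b^{p-1}},
\]
with $k_2(0,0)=0$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:psd}
Let $p\ge2$ and $i\in\{1,2\}$. For all numbers $a_v\ge0$ and vectors $e_v$,
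\[
\sum_{v,w\in\V}k_i(a_v,a_w)\ip{e_v}{e_w}\ge0 .
\]
\end{lemma}

\begin{lemma}\label{lem:scalar}
For $p\ge2$ and $a,b\ge0$,
\[
\frac{(2a+b)^p+(a+2b)^p}{2}\ \le\ \kappa_p^p\,\frac{a^p+b^p}{2}+k_1(a,b)+k_2(a,b).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rd}]
Put $z$ at the origin and let $u_v=t_v-v$, so that $|u_v|\le|v|$. Then
\[
\E\big[\phi_p(X)^p\big]=\frac1{N^2}\sum_{v,w\in\V}L(v,w),\quad\text{where}\quad
L(v,w)=\frac{|u_v+(v-w)|^p+|u_w-(v-w)|^p}{2}.
\]
This sum is convex in each $u_v$. It therefore suffices to bound it when $|u_v|=|v|$ for all $v$. Let $\hat v$ and $\hat u_v$ be unit vectors in the directions of $v$ and $u_v$, chosen arbitrarily if $v=0$.

Fix $v$ and $w$, and write $a=|v|$, $b=|w|$ and $D=v-w$. We will prove that
\begin{equation}\label{eq:pair}
L(v,w)\le\kappa_p^p\,\frac{a^p+b^p}{2}-k_1(a,b)\ip{\hat v}{\hat w}-k_2(a,b)\ip{\hat u_v}{\hat u_w}.
\end{equation}
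This is clear if $a=b=0$, so assume that $a+b>0$.

\textit{Step 1: a second-order expansion.} The second derivative of $\lambda\mapsto|u+\lambda D|^p$ is at most $p(p-1)|u+\lambda D|^{p-2}|D|^2$, and $|D|\le a+b$. Taylor's formula gives
\[
L(v,w)\le\frac{a^p+b^p}{2}+\frac p2\ip{D}{Z}+W|D|^2,
\]
where $Z=a^{p-1}\hat u_v-b^{p-1}\hat u_w$ and
\[
W=\frac{p(p-1)}{2}\int_0^1(1-\lambda)\Big[\big(a+\lambda(a+b)\big)^{p-2}+\big(b+\lambda(a+b)\big)^{p-2}\Big]\,d\lambda .
\]
Let $q=(a^{p-1}+b^{p-1})/(a+b)$. The same formula, applied to $\lambda\mapsto(a+\lambda(a+b))^p$ and $\lambda\mapsto(b+\lambda(a+b))^p$, gives the identity
\[
\frac{a^p+b^p}{2}+\Big(\frac{pq}{2}+W\Big)(a+b)^2=\frac{(2a+b)^p+(a+2b)^p}{2}.
\]

\textit{Step 2: separating the two angles.} We have $\ip DZ\le\frac12\big(q|D|^2+|Z|^2/q\big)$, and
\begin{align*}
|D|^2&=(a+b)^2-2ab\,\big(1+\ip{\hat v}{\hat w}\big),\\
|Z|^2&=q^2(a+b)^2-2(ab)^{p-1}\big(1+\ip{\hat u_v}{\hat u_w}\big).
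\end{align*}
Substituting these into Step 1,
\begin{equation}\label{eq:angles}
\begin{split}
L(v,w)\le{}&\frac{(2a+b)^p+(a+2b)^p}{2}-2ab\Big(\frac{pq}{4}+W\Big)\big(1+\ip{\hat v}{\hat w}\big)\\
&-k_2(a,b)\big(1+\ip{\hat u_v}{\hat u_w}\big).
\end{split}
\end{equation}

\textit{Step 3: comparison with $k_1$.} We claim that $2ab\,(pq/4+W)\ge k_1(a,b)$. We may assume that $ab>0$. First, $q\ge(ab)^{p/2-1}$, because
\[
a^{p-1}+b^{p-1}-(a+b)(ab)^{p/2-1}=(a^{p/2}-b^{p/2})(a^{p/2-1}-b^{p/2-1})\ge0 .
\]
Second, $(a+\lambda(a+b))(b+\lambda(a+b))\ge(1+2\lambda)^2ab$. The inequality between the arithmetic and geometric means then gives
\[
W\ge(ab)^{p/2-1}\,p(p-1)\int_0^1(1-\lambda)(1+2\lambda)^{p-2}\,d\lambda=(ab)^{p/2-1}\,\frac{3^p-1-2p}{4}.
\]
These two bounds prove the claim.

Since $1+\ip{\hat v}{\hat w}\ge0$, we may replace $2ab\,(pq/4+W)$ by $k_1(a,b)$ in \eqref{eq:angles}. Lemma \ref{lem:scalar} then gives \eqref{eq:pair}.

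Average \eqref{eq:pair} over all $v$ and $w$. By Lemma \ref{lem:psd}, the last two terms contribute at most zero, which proves the first statement. Jensen's inequality gives $\E[\phi_p(X)]\le\kappa_p\,\phi_p(z)$, and the case $p=\infty$ follows by letting $p\to\infty$. Theorem \ref{thm:lb-euclid} is the matching lower bound.
\end{proof}

For the quadratic-loss model, our results read as follows.

\begin{corollary}
Let the social cost be the sum of squared Euclidean distances. The optimal worst-case expected distortion of randomized rules is exactly $5$. The optimal worst-case distortion of deterministic rules is at least $3+2\sqrt2$ and strictly less than $9$.
\end{corollary}
\begin{proof}
The upper bounds are Theorems \ref{thm:rd} and \ref{thm:det} with $p=2$. The lower bounds come from the instances of Theorem \ref{thm:lb-euclid} and Example \ref{eg:two}.
\end{proof}

\section{Conclusions}
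For $\ell_p$ costs, Euclidean geometry improves what can be achieved from rankings, however large the dimension is. For $p\ge2$ the optimal randomized distortion is exactly $((1+3^p)/2)^{1/p}$, and Randomized Dictatorship achieves it. Deterministic rules can beat 3 exactly when $1<p<\infty$. The main remaining problems are to find a natural deterministic rule that beats 3 by a substantial margin, and to determine the smallest $p$ for which some randomized rule attains $\kappa_p$.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:psd}}
For any real function $f$,
\[
\sum_{v,w}f(a_v)f(a_w)\ip{e_v}{e_w}=\Big|\sum_vf(a_v)e_v\Big|^2\ge0 .
\]
Both kernels vanish when $ab=0$. So it suffices to write each of them, for $a,b>0$, as a nonnegative mixture of products $f(a)f(b)$. This is immediate for $k_1$, and for $k_2$ when $p=2$.

For $p>2$, let $x=a^{p-1}$, $y=b^{p-1}$ and $r=1/(p-1)\in(0,1)$. Then $k_2=\frac p2\,xy\,(x^r+y^r)/(x+y)$. By a change of variables, $x^r=c_r\int_0^\infty\frac{x}{x+\lambda}\,\lambda^{r-1}d\lambda$ for a constant $c_r>0$. Hence
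\[
\frac{x^r+y^r}{x+y}=c_r\int_0^\infty\frac{1}{(x+\lambda)(y+\lambda)}\Big(\lambda+\frac{2xy}{x+y}\Big)\lambda^{r-1}\,d\lambda .
\]
Since $1/(x+y)=\int_0^\infty e^{-tx}e^{-ty}\,dt$, this is a mixture of the required kind. \qed

\subsection{Proof of Lemma \ref{lem:scalar}}
By symmetry, homogeneity and continuity, we may take $a=1+s$ and $b=1-s$ with $0\le s<1$. Put
\[
K=\frac{3^p-1}{2},\quad M=\frac{a^p+b^p}{2},\quad P=(1-s^2)^{p/2},\quad G(r)=\frac{(1+r)^{p-1}+(1-r)^{p-1}}{2}.
\]
Then $k_1(a,b)+k_2(a,b)=KP-\Delta$, where
\[
\Delta=\frac p2\,P\Big(1-\frac{(1-s^2)^{p/2-1}}{G(s)}\Big).
\]
The right side of the lemma is therefore $(K+1)M+KP-\Delta$.

The left side is $\frac12((3+s)^p+(3-s)^p)=M+\int_1^3p\lambda^{p-1}G(s/\lambda)\,d\lambda$. The function $G$ is convex, with $G\ge G(0)=1$. Hence $G(s/\lambda)\le1+(G(s)-1)/\lambda$ for $\lambda\ge1$. Since $\lambda^{p-2}$ is nondecreasing, $\int_1^3\lambda^{p-2}(\lambda-2)\,d\lambda\ge0$, and so $\int_1^3p\lambda^{p-2}\,d\lambda\le K$. The left side is thus at most $M+K(1+G(s))$. It remains to show that
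\[
\Delta\le K\,\Gamma,\qquad\text{where}\qquad \Gamma=M-G(s)+P-1=\frac s2\big(a^{p-1}-b^{p-1}\big)+P-1 .
\]
We have $K\ge p^2$, because $K/p^2$ equals 1 at $p=2$ and increases for $p\ge2$. So it suffices to prove that
\[
\Delta\le\frac{p^2(p-2)s^2}{4}\qquad\text{and}\qquad\Gamma\ge\frac{(p-2)s^2}{4}.
\]

\textit{The bound on $\Delta$.} Write $s=\tanh\xi$. Then $(1-s^2)^{p/2-1}/G(s)=\cosh\xi/\cosh((p-1)\xi)$, and
\[
1-\frac{\cosh\xi}{\cosh((p-1)\xi)}\le\ln\frac{\cosh((p-1)\xi)}{\cosh\xi}=\int_\xi^{(p-1)\xi}\tanh t\,dt\le\frac{p(p-2)}{2}\,\xi^2 .
\]
Moreover $P\xi^2\le(1-s^2)\sinh^2\xi=s^2$. Together these give the bound.

\textit{The bound on $\Gamma$ for $p\ge3$.} By Jensen's inequality, $a^{p-1}-b^{p-1}=(p-1)\int_b^at^{p-2}\,dt\ge2(p-1)s$. By Bernoulli's inequality, $P\ge1-ps^2/2$. Hence $\Gamma\ge(p-2)s^2/2$.

\textit{The bound on $\Gamma$ for $2\le p\le3$.} Let $\nu=p-2\in[0,1]$. Bernoulli's inequality gives $a^{p-1}\ge1+s+\nu s$ and $b^{p-1}\le(1-s)(1-\nu s)$. Therefore
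\[
\frac s2\big(a^{p-1}-b^{p-1}\big)\ge s^2+\frac{\nu s^2}{2}(2-s).
\]
Using $e^t\ge1+t$, and $(1-t)\ln(1-t)\ge-t+t^2/2$ for $0\le t<1$, we also get
\[
P\ge(1-s^2)\Big(1+\frac\nu2\ln(1-s^2)\Big)\ge1-s^2-\frac{\nu s^2}{2}\Big(1-\frac{s^2}{2}\Big).
\]
Adding these two estimates,
\[
\Gamma\ge\frac{\nu s^2}{2}\Big(1-s+\frac{s^2}{2}\Big)\ge\frac{\nu s^2}{4}.
\]
This completes the proof. \qed

\end{document}
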